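# THE CRITICAL COST IN EKELAND'S VARIATIONAL PRINCIPLE WITH DOMINATION STRUCTURES, LIPSCHITZ WEIGHTS, AND CHANGING JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Ekeland's variational principle in set optimization survives without a transitivity assumption. The domain is a quasimetric space and the image space is normed. The domination sets are proper additive semigroups whose intersection has a positive multiple of the perturbation direction in its interior. We attach to such a structure a number $\kappa$, the least rate at which its supporting linear functionals (weights) can be made to vary along paths. Under completeness and lower semicontinuity, a set-valued map that is bounded from below, and bounded by $r$ modulo the direction, has a trap whenever the cost coefficient exceeds $\kappa r$. If points of the domain may carry several alternatives, $\kappa$ cannot be lowered: below it the localization estimate fails, and for symmetric or bounded quasimetrics so does existence. For a metric and $m+1$ criteria, $\kappa$ is within a factor $m$ of the best Lipschitz constant of a selection of weights. By a theorem of Fefferman and Shvartsman, it is then determined, up to a factor depending on $m$, by subsets of at most $2^m$ points. No such finiteness principle holds uniformly over quasimetrics. Finally, for finite-dimensional lower semicontinuous cones on a compact metric space, either the weights have a Lipschitz selection on some nonempty open set, or a generic continuous objective has no trap at any cost.

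**Keywords.** Variational principles; Set optimization; Domination structures; Lipschitz selections; Changing jobs.

**2020 Mathematics Subject Classification.** 49J53, 54C65, 90C29.

## 1. INTRODUCTION

Set optimization compares the values of a map $F:X\rightrightarrows Y$ as whole sets [15]. A domination structure [21] lets the rule of comparison vary from point to point. Bao and Soubeyran [5] combined the two ideas on a quasimetric space $(X,q)$. Given a structure $\mathscr D:X\rightrightarrows Y$, a direction $k\in Y$ and a cost coefficient $\lambda>0$, a move from $x$ to $u$ is *worthwhile* if

$$F(u)+\lambda q(x,u)k+\mathscr D(x)\supseteq F(x). \tag{1.1}$$

A *trap* is a point from which no move to another point is worthwhile. Their version of Ekeland's principle [11] produces a trap. In their application, $x$ is a city, $F(x)$ lists the pains attached to its jobs, and $\mathscr D(x)$ records the importance that a worker living there gives to different goals.

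The transitivity hypothesis of [5] forces $\mathscr D(u)\subseteq\mathscr D(x_0)$ for every worthwhile move from the initial point $x_0$ to $u$. A worker who ranks jobs by a weighted sum of pains therefore cannot change the weights at all. Similar inclusions are assumed in [1, 3]. The assumptions are relaxed in [4], where an inclusion is still used to obtain efficiency for the variable structure. The principle in [9] needs no inclusion, but it concludes minimality of a scalarized function. These results give sufficient conditions, and they leave the basic question open: *which domination structures admit traps, and at what cost?*

We answer this question for the structures described in (H1)–(H2) below. Along a path $x_0,\dots,x_n$, choose at each point a normalized linear functional that is nonnegative on $\mathscr D(x_i)$, so that the total variation is as small as possible. Let $\kappa$ be the worst asymptotic ratio of this variation to the cost of the path. Our results are as follows.

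1. Suppose that $F$ is bounded from below, is bounded by $r$ modulo $k$, and satisfies a completeness and semicontinuity condition. If $\lambda>\kappa r$, a trap can be reached from every point, with an explicit cost bound (Theorem 3.1).
2. If points may carry several alternatives, no smaller constant gives a uniform cost bound. For symmetric or bounded $q$, no smaller constant even gives existence (Theorem 3.2).
3. If $q$ is a metric and $\dim Y=m+1$, the best Lipschitz constant of a selection of weights lies between $\kappa$ and $m\kappa$. There is an analogue for all quasimetrics, and none in infinite dimensions (Theorem 4.1).
4. If $\dim Y=m+1$ and the asymmetry of $q$ is bounded, subsets of at most $2^m$ points determine $\kappa$ up to a constant factor. The number $2^m$ and the linear dependence on the asymmetry are optimal (Theorem 4.2).
5. Consider finite-dimensional lower semicontinuous cones on a compact metric space. Every continuous objective has a trap at some cost if and only if the weights have a Lipschitz selection on some nonempty open set (Theorem 4.3).

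Several tools come from elsewhere. We build a potential by maximizing over chains, as Rockafellar did for cyclically monotone maps [17]; see [2, 8] for this idea in Ekeland principles for bifunctions. The potential yields a family of Gerstewitz functions [14], and we iterate transfinitely as Caristi did [7]. Minimizing the variation of weights along a path is the offline convex body chasing problem [13]. To linearize the potential we average its gradient, as in Sellke's functional Steiner point [18], although our function need not be convex. The finiteness principle for Lipschitz selections is due to Fefferman and Shvartsman [12].

Section 2 introduces weights and the number $\kappa$. Section 3 proves the variational principle and its converse. Section 4 treats Lipschitz weights, and Section 5 returns to changing jobs.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1. (quasimetrics).** A *quasimetric* is a function $q:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal and satisfies the triangle inequality. A sequence $\{x_n\}$ is *forward-Cauchy* if $\sup_j q(x_n,x_{n+j})\to0$. A point $\bar x$ is a *forward-limit* of the sequence if $q(x_n,\bar x)\to0$.

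The following assumptions are in force throughout.

**(H1)** $(X,q)$ is a quasimetric space, and $E\ne\{0\}$ is a real normed space with closed unit ball $\mathbb B$. The space $Y=E\times\mathbb R$ has the maximum norm, and $k=(0,1)$.

**(H2)** For every $x$, we have $0\in\mathscr D(x)\neq Y$ and $\mathscr D(x)+\mathscr D(x)\subseteq\mathscr D(x)$. There are $a,\delta>0$ such that every $\mathscr D(x)$ contains the closed ball with center $ak$ and radius $\delta$. We put $\beta=a/\delta$.

Every normed space of dimension at least two with a distinguished nonzero vector is isomorphic to such a product. The sets $\mathscr D(x)$ need not be closed, convex or conic.

**Definition 2.2. (traps and transitions).** Let $W(x)$ be the set of all $u$ satisfying (1.1). The point $x$ is a *$\lambda$-trap* if $W(x)=\{x\}$. A *worthwhile transition* is a family $\{x_\alpha\}_{\alpha\le\alpha_*}$, where $\alpha_*$ is a finite or countable ordinal, such that

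- $x_{\alpha+1}\in W(x_\alpha)\setminus\{x_\alpha\}$ for $\alpha<\alpha_*$;
- $q(x_\alpha,x_\xi)\to0$ as $\alpha\uparrow\xi$, for each limit ordinal $\xi\le\alpha_*$.

Its *cost* is $\sum_{\alpha<\alpha_*}q(x_\alpha,x_{\alpha+1})$.

**Definition 2.3. (weights).** The set of *weights* at $x$ is

$$P(x):=\{w\in E^*:\ \langle w,e\rangle+t\ge0\ \text{ for all }(e,t)\in\mathscr D(x)\}.$$

We also put

$$\sigma_x(e):=\inf_{w\in P(x)}\langle w,e\rangle,\qquad s_x(e,t):=t+\sigma_x(e),\qquad \mathscr K(x):=\{y\in Y:s_x(y)\ge0\}.$$

**Lemma 2.1.** *The set $P(x)$ is nonempty, convex and weak\*-compact, and its elements have norm at most $\beta$. Moreover, $\mathscr D(x)\subseteq\mathscr K(x)$. If $s_x(y)>0$, then $Ny\in\mathscr D(x)$ for some integer $N\geq1$.*

*Proof.* Since $\delta\mathbb B\times\{a\}\subseteq\mathscr D(x)$, weights have norm at most $\beta$. Convexity, compactness and the inclusion are then clear.

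Let $C=\bigcup_{N\ge1}N^{-1}\operatorname{int}\mathscr D(x)$. This set is open and is stable under addition and under positive rational multiples. Hence it is an open convex cone. It contains $k$, and it omits $0$ because $\mathscr D(x)\ne Y$.

Let $y\notin C$. Separation gives $\ell\in Y^*$ with $\ell(y)\le0$, $\ell>0$ on $C$, and $\ell(k)=1$. For $v\in\mathscr D(x)$, we have $Nv+ak\in C$ for all $N$, so $\ell(v)\ge0$. Thus $\ell=(w,1)$ with $w\in P(x)$, and $s_x(y)\le0$. This proves the last assertion. The choice $y=0$ shows that $P(x)\ne\emptyset$. $\square$

It follows that $\sigma_x$ is superadditive, positively homogeneous and $\beta$-Lipschitz, and that $\mathscr K(x)$ is the closed convex cone generated by $\mathscr D(x)$.

Conversely, every uniformly bounded family of nonempty weak\*-compact convex sets $P(x)$ is the family of weights of the structure

$$\mathscr D(x)=\{(e,t):t+\langle w,e\rangle\ge0\text{ for all }w\in P(x)\}. \tag{2.1}$$

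**Definition 2.4. (drift and critical ratio).** A *path* is a finite sequence $\gamma=(x_0,\dots,x_n)$ in $X$, with $n\ge0$ and repetitions allowed. It is *closed* if $x_n=x_0$. Its *cost* and its *drift* are

$$Q(\gamma):=\sum_{i=1}^nq(x_{i-1},x_i),\qquad \Lambda(\gamma):=\min\Big\{\sum_{i=1}^n\|w_i-w_{i-1}\|:w_i\in P(x_i)\Big\}.$$

For $c\ge0$ put $b(c):=\sup_\gamma[\Lambda(\gamma)-cQ(\gamma)]$. The *critical ratio* of $\mathscr D$ is

$$\kappa:=\inf\{c\ge0:b(c)<\infty\}\in[0,\infty].$$

We write $\kappa(S)$ for the critical ratio of the restriction of $\mathscr D$ to $S\subseteq X$.

**Lemma 2.2.** *For every path,*

$$\Lambda(\gamma)=\sup\Big\{\sum_{i=0}^n\sigma_{x_i}(e_i-e_{i+1}):\ e_1,\dots,e_n\in\mathbb B,\ e_0=e_{n+1}=0\Big\}.$$

*Proof.* We have $\sum_{i=1}^n\langle w_i-w_{i-1},e_i\rangle=\sum_{i=0}^n\langle w_i,e_i-e_{i+1}\rangle$. Apply the minimax theorem [20] to this bilinear form on the weak\*-compact convex set $\prod_iP(x_i)$ and the convex set $\mathbb B^n$. $\square$

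**Lemma 2.3.** *If $q$ is symmetric, then $\kappa$ is the least $c$ such that $\Lambda(\gamma)\le cQ(\gamma)$ for all paths. If $q$ is symmetric or bounded and $0\le c<\kappa$, then some closed path satisfies $\Lambda(\gamma)>cQ(\gamma)$.*

*Proof.* Drift is superadditive under concatenation and invariant under reversal. Suppose that $q$ is symmetric and $\Lambda(\gamma)>cQ(\gamma)$. Then $\gamma$ followed by its reverse is a closed path satisfying the same inequality. Repeating this closed path shows that $b(c)=\infty$. Both claims follow in the symmetric case.

If $q$ is bounded and $c<\kappa$, choose $\gamma$ with $\Lambda(\gamma)-cQ(\gamma)>c\sup q$, and append its initial point. $\square$

In the model of [5], one city contains several jobs. The next notion allows for this.

**Definition 2.5. (lifts).** A *lift* of $X$ is a quasimetric space $(Z,p)$ with a map $\pi:Z\to X$ such that $q(\pi z,\pi z')\le p(z,z')$ for all $z,z'$. It carries the domination structure $\mathscr D\circ\pi$.

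Passing to a lift preserves (H2) and does not increase $b(c)$ or $\kappa$.

## 3. EKELAND'S VARIATIONAL PRINCIPLE

We first construct a scalarization that varies with the point.

**Proposition 3.1.** *Let $b(c)<\infty$. There are functions $\psi_x:E\to\mathbb R$, $x\in X$, such that*

(P1) $\psi_x(e)-\psi_x(e')\ge\sigma_x(e-e')$ *for all $e,e'\in E$;*

(P2) $\psi_u(e)\le\psi_x(e)+cq(x,u)$ *for all $x,u\in X$ and $e\in\mathbb B$;*

(P3) $-\beta\|e\|\le\psi_x(e)\le b(c)+\beta\|e\|$ *for all $e\in E$.*

*Proof.* Define

$$\psi_x(e):=\sup\Big\{\sum_{i=0}^n\sigma_{x_i}(e_i-e_{i+1})-cQ(\gamma)\Big\}.$$

The supremum is over all paths $\gamma$ with $x_0=x$ and all $e_1,\dots,e_n\in\mathbb B$, with $e_0=e$ and $e_{n+1}=0$.

Only the first term depends on $e$. Superadditivity of $\sigma_x$ therefore gives $\psi_x(e)\ge\psi_x(e')+\sigma_x(e-e')$. Lemma 2.2 gives $\psi_x(0)\le b(c)$, and the one-point path gives $\psi_x(e)\ge\sigma_x(e)$. These facts prove (P3) and (P1).

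For (P2), take any competitor for $\psi_u(e)$ and prepend $x$ to its path, with $e_0=e_1=e$. The new term is $\sigma_x(0)=0$, and the cost increases by $q(x,u)$. $\square$

**Theorem 3.1. (EVP without transitivity).** *Let $r>0$ and $\lambda>\kappa r$. Fix $c\geq0$ with $b(c)<\infty$ and $cr<\lambda$. Suppose that $F:X\rightrightarrows Y$ has nonempty values and satisfies the following conditions.*

**(H3) (boundedness condition)** $F(x)\subseteq r\mathbb B\times\mathbb R_+$ *for all $x$.*

**(H4) (completeness and lower-semicontinuity condition)** *Every forward-Cauchy sequence $\{x_n\}$ has a forward-limit $\bar x$ such that, for each $\varepsilon>0$,*

$$F(x_n)+\varepsilon k\subseteq F(\bar x)+\big(\mathscr K(\bar x)\cup\mathscr K(x_n)\big)\quad\text{for infinitely many }n.$$

*Given $x_0\in X$ and $(e_0,t_0)\in F(x_0)$, put*

$$R:=\frac{t_0+r\,(b(c)+2\beta)}{\lambda-cr}.$$

*Then there exists $x_*\in X$ such that*

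(i) *$x_*$ ends a worthwhile transition from $x_0$ of cost at most $R$, and $q(x_0,x_*)\le R$;*

(ii) *$F(x_*)\not\subseteq F(x)+\lambda q(x_*,x)k+\mathscr D(x_*)$ for all $x\ne x_*$.*

*Moreover, every sequence of consecutive worthwhile moves from $x_0$ has total cost at most $R$.*

*Proof.* Put $\eta=\lambda-cr$ and

$$\varphi_x(e,t):=t+r\psi_x(e/r),\qquad M(x):=\inf\{\varphi_x(y):y\in F(x)\}.$$

By (P1), $\varphi_x(y)\ge\varphi_x(z)$ whenever $y-z\in\mathscr K(x)$. By (P2), $\varphi_u\le\varphi_x+crq(x,u)$ on $r\mathbb B\times\mathbb R$. By (P3),

$$M\ge-r\beta,\qquad M(x_0)\le t_0+r(b(c)+\beta). \tag{3.1}$$

Let $u\in W(x)$ and $y\in F(x)$. Choose $z\in F(u)$ with $y-z-\lambda q(x,u)k\in\mathscr D(x)$. Then

$$\varphi_u(z)\le\varphi_x(z)+crq(x,u)\le\varphi_x(y)-\eta q(x,u).$$

Taking infima gives

$$u\in W(x)\ \Longrightarrow\ M(u)+\eta q(x,u)\le M(x). \tag{3.2}$$

Together with (3.1), this proves the last assertion of the theorem.

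Next, let $\{x_n\}$, $\bar x$ and $\varepsilon$ be as in (H4), and take one of the indices $n$ given there. For $y\in F(x_n)$, choose $z\in F(\bar x)$ with $y+\varepsilon k-z\in\mathscr K(\bar x)\cup\mathscr K(x_n)$. In either case, monotonicity and (P2) yield

$$\varphi_{\bar x}(z)\le\varphi_{x_n}(y)+\varepsilon+crq(x_n,\bar x).$$

Hence

$$M(\bar x)\le\limsup_nM(x_n). \tag{3.3}$$

We now build a transition by transfinite recursion. Write $S_\xi=\sum_{\alpha<\xi}q(x_\alpha,x_{\alpha+1})$. We maintain the inequalities

$$M(x_\xi)+\eta S_\xi\le M(x_0),\qquad q(x_\alpha,x_\xi)\le S_\xi-S_\alpha\quad(\alpha\le\xi). \tag{3.4}$$

By (3.1), they imply $S_\xi\le R$.

If $x_\xi$ is a trap, we stop. Otherwise we choose $x_{\xi+1}\in W(x_\xi)\setminus\{x_\xi\}$, and (3.2) preserves (3.4).

At a countable limit ordinal $\xi$, choose an increasing sequence $\alpha_n$ with supremum $\xi$. Then $S_{\alpha_n}\to S_\xi\le R$, so $\{x_{\alpha_n}\}$ is forward-Cauchy. Let $x_\xi$ be the limit given by (H4). The first inequality in (3.4) follows from (3.3). The second follows by letting $n\to\infty$ in $q(x_\alpha,x_\xi)\le q(x_\alpha,x_{\alpha_n})+q(x_{\alpha_n},x_\xi)$. It also shows that $q(x_\alpha,x_\xi)\to0$ as $\alpha\uparrow\xi$.

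A strictly increasing family of real numbers is at most countable. The recursion therefore stops at a countable stage, and its last point satisfies (i) and (ii). $\square$

Condition (H4) is automatic on finite spaces. Since $k\in\operatorname{int}\mathscr K(\bar x)$, it also holds on a complete metric space when $F$ is Hausdorff upper continuous.

The converse requires two lemmas.

**Lemma 3.1.** *Let $\gamma=(x_0,\dots,x_n)$, and let $c,l_0,\dots,l_n\ge0$ satisfy $\Lambda(\gamma)>c\sum_il_i$. Then there are $y_i=(e_i,t_i)\in\mathbb B\times\mathbb R_+$, $0\le i\le n+1$, with $y_{n+1}=y_0$, $e_0=0$ and $\min_it_i=0$, such that*

$$s_{x_i}(y_i-y_{i+1})>cl_i\qquad(0\le i\le n).$$

*Proof.* By Lemma 2.2, choose the $e_i$ so that the numbers $g_i=\sigma_{x_i}(e_i-e_{i+1})-cl_i$ have a positive mean $\bar g$. Put $t_{i+1}=t_i+g_i-\bar g$, with $t_0$ chosen so that $\min_it_i=0$. Then $t_{n+1}=t_0$ and $s_{x_i}(y_i-y_{i+1})=cl_i+\bar g$. $\square$

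A finite cyclically ordered family of pairs $(x_i,y_i)$ is a *$\lambda$-cycle* if $s_{x_i}(y_i-y_{i+1})>\lambda q(x_i,x_{i+1})$ for all $i$. Let $G_\lambda$ be the set of continuous maps $f:X\to Y$ such that

$$\text{for every }x\text{ there is }u\text{ with }\ s_x(f(x)-f(u))>\lambda q(x,u). \tag{3.5}$$

We use this set under the following assumption.

**(H5)** $q$ is a metric, each $\mathscr D(x)$ is a closed convex cone, and $\mathscr D$ is lower semicontinuous. That is, if $x_n\to x$ and $y\in\mathscr D(x)$, there are $v_n\in\mathscr D(x_n)$ converging to $y$.

Under (H5) we have $\mathscr D=\mathscr K$, so a map in $G_\lambda$ has no $\lambda'$-trap for $0<\lambda'\le\lambda$. Also, $(x,y)\mapsto s_x(y)$ is lower semicontinuous. To see this, let $(x_n,y_n)\to(x,y)$, and choose $v_n\in\mathscr D(x_n)$ converging to $y-s_x(y)k$. The functions $s_{x_n}$ are uniformly Lipschitz, so $s_{x_n}(y_n)\ge s_x(y)-o(1)$.

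**Lemma 3.2.** *Assume (H5), and let $X$ have no isolated points. Consider a finite nonempty collection of $\lambda$-cycles with all $y_i\in r\mathbb B\times[0,T]$, and let $S_0$ be the set of their points $x_i$. Then some $f\in G_\lambda$ takes values in $r\mathbb B\times\mathbb R_+$ and has last coordinate at most*

$$2T+2r\beta+2+\lambda\operatorname{dist}(\cdot,S_0).$$

*Proof.* By lower semicontinuity, we can move the points $x_i$ by less than $1/\lambda$ so that they become distinct and the cycle inequalities persist. Let $S$ be the resulting set. Using a partition of unity, extend $x_i\mapsto y_i$ to a continuous map $g:X\to r\mathbb B\times[0,T]$.

Let $V$ be the set of all $x$ such that $s_x(g(x)-g(u))>\lambda q(x,u)$ for some $u\in S$. It is open and contains $S$. Choose a continuous $\chi:X\to[0,1]$ that vanishes on $S$ and equals $1$ outside $V$. Put

$$f=g+\chi\cdot\big(T+2r\beta+1+\lambda\operatorname{dist}(\cdot,S)\big)k.$$

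Property (3.5) holds on $V$ because $f=g$ on $S$ and the added term is nonnegative. Outside $V$, it holds with $u$ a nearest point of $S$, since $s_x(g(x)-g(u))\ge-T-2r\beta$. The stated bound follows from $\lambda\operatorname{dist}(\cdot,S)\le\lambda\operatorname{dist}(\cdot,S_0)+1$. $\square$

Theorem 3.1 applies to every lift of $X$. If $\lambda/r$ is a fixed number above $\kappa$ and $t_0=0$, its bound $R$ is independent of the lift, of $r$ and of $F$. We now show that $\kappa$ is the exact threshold.

**Theorem 3.2. (converse).** *Let $0<c<\kappa$.*

(i) *For every $R>0$, there are a finite lift $(Z,p)$, a number $r>0$, a map $f:Z\to r\mathbb B\times\mathbb R_+$ and a point $z_0$ with $f(z_0)\in r\mathbb B\times\{0\}$, such that every $cr$-trap $z$ satisfies $p(z_0,z)>R$.*

(ii) *If $q$ is symmetric or bounded, there are a finite lift $Z$, a number $r>0$ and a map $f:Z\to r\mathbb B\times\mathbb R_+$ with no $cr$-trap.*

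(iii) *If (H5) holds and $X$ has no isolated points, then for every $r>0$ some continuous $f:X\to r\mathbb B\times\mathbb R_+$ has no $cr$-trap.*

*If the domination sets are cones, $r$ can be prescribed in (i) and (ii).*

*Proof.* (i) Since $b(c)=\infty$, there are $\gamma=(x_0,\dots,x_n)$ and $\varepsilon>0$ with

$$\Lambda(\gamma)>c\big(Q(\gamma)+(n+1)\varepsilon+R\big).$$

Put $Z=\{0,\dots,n+1\}$, with $\pi(i)=x_i$ for $i\le n$ and $\pi(n+1)=x_n$. For $i\ne j$, let $p(i,j)=q(\pi i,\pi j)+\varepsilon$, increased by $R$ if $n+1\in\{i,j\}$. This defines a lift.

Apply Lemma 3.1 with $l_i=p(i,i+1)$. By Lemma 2.1 and additivity, there is a common integer $N\ge1$ such that

$$N(y_i-y_{i+1}-cl_ik)\in\mathscr D(x_i)\qquad(0\le i\le n).$$

For cones, any real $N>0$ will do. Put $r=N$ and $f(i)=Ny_i$. Every move $i\to i+1$ is worthwhile for $\lambda=cr$, so only $n+1$ can be a trap. Take for $z_0$ an index $i\le n$ with $t_i=0$.

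(ii) Lemma 2.3 gives a closed path and $\varepsilon>0$ with $\Lambda(\gamma)>c(Q(\gamma)+(n+1)\varepsilon)$. In particular, $n\ge1$. Let $Z=\mathbb Z/(n+1)\mathbb Z$, with $\pi(i)=x_i$ and $p(i,j)=q(x_i,x_j)+\varepsilon$ for $i\ne j$. Define $f$ as in (i), which is possible because $y_{n+1}=y_0$. Now every point of $Z$ has a worthwhile move to its successor.

(iii) Take the same closed path and apply Lemma 3.1 with $l_i=q(x_i,x_{i+1})$, where $x_{n+1}=x_0$. The pairs $(x_i,ry_i)$ form a $cr$-cycle. Apply Lemma 3.2. $\square$

For non-conic sets, part (ii) does not control $r$. The rounding method of Bárány and Grinberg [6] gives such control, up to an additive error.

**Proposition 3.2. (non-conic sets at a given scale).** *Let $q$ be symmetric or bounded, and let $\dim E=m<\infty$. Suppose that each $\mathscr D(x)$ is generated under addition by its elements in $\theta\mathbb B\times\mathbb R$. If $r>m\theta$ and $0<\lambda<\kappa(r-m\theta)$, then some map from a finite lift into $r\mathbb B\times\mathbb R_+$ has no $\lambda$-trap.*

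*Proof.* We first prove a rounding statement. Given $(a_j,\tau_j)\in\theta\mathbb B\times\mathbb R$ and $\alpha_j\in[0,1]$, $1\le j\le J$, there are $\epsilon_j\in\{0,1\}$ with

$$\Big\|\sum_{j\le l}(\epsilon_j-\alpha_j)a_j\Big\|\le m\theta\quad(l\le J),\qquad \sum_j\epsilon_j\tau_j\le\sum_j\alpha_j\tau_j. \tag{3.6}$$

Treat $l=1,\dots,J$ in turn. If more than $m$ coefficients with index at most $l$ are fractional, their vectors $a_j$ are linearly dependent. Move these coefficients along a dependence, in a direction that does not increase the weighted sum of the $\tau_j$, until one becomes $0$ or $1$. At the end, round the remaining fractional coefficients without increasing that sum. After stage $l$, the weighted sum of $a_1,\dots,a_l$ has its original value, and at most $m$ of their coefficients change later. This proves (3.6).

Put $r'=r-m\theta$ and $c=\lambda/r'$. Take $\gamma$, $\varepsilon$, $l_i$ and $y_i$ as in the proof of Theorem 3.2(ii), and put $v_i=r'(y_i-y_{i+1})-\lambda l_ik$. The $E$-components of the partial sums of the $v_i$ lie in $r'\mathbb B$, and

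$$\sum_iv_i=-\lambda\big(Q(\gamma)+(n+1)\varepsilon\big)k.$$

For a common $N$, each $Nv_i$ is a sum of elements of $\mathscr D(x_i)\cap(\theta\mathbb B\times\mathbb R)$. List these elements in order, repeat the list $T$ times, and apply (3.6) with all $\alpha_j=1/N$. Sum the selected elements within each block. This gives vectors $v_i'\in\mathscr D(x_i)$, $0\le i<T(n+1)$, where the indices of $x_i$ are read modulo $n+1$.

The $E$-components of the partial sums of the $v_i'$ lie in $r\mathbb B$. Their total is some $(e,\tau)$ with $\|e\|\le m\theta$ and $\tau\le-\lambda T(Q(\gamma)+(n+1)\varepsilon)$. By (H2), we have $(-e,\tau_0)\in\mathscr D(x_n)$ for a number $\tau_0$ independent of $T$. Add this element to the last $v_i'$. For large $T$, the new total equals

$$-\lambda T\big(Q(\gamma)+(n+1)\varepsilon'\big)k\quad\text{for some }\varepsilon'>0.$$

On $Z=\mathbb Z/T(n+1)\mathbb Z$, put $\pi(i)=x_i$ and $p(i,j)=q(x_i,x_j)+\varepsilon'$ for $i\ne j$. The recursion

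$$f(0)=tk,\qquad f(i+1)=f(i)-v_i'-\lambda p(i,i+1)k$$

closes up. For large $t$, it defines the required map. $\square$

**Remark 3.1. (new features).** (a) The function $\varphi_x$ is the Gerstewitz function of the set $-\{\varphi_x\le0\}$. This set depends on $x$ and is constructed from the whole domination structure.

(b) Let $q$ be symmetric. Then $\kappa=0$ if and only if $\bigcap_xP(x)\ne\emptyset$. Indeed, by Lemma 2.3, $\kappa=0$ means that the compact sets $P(x)$ have the finite intersection property. So a principle valid on all lifts for all $r,\lambda>0$ requires one nonzero linear functional that is nonnegative on all the domination sets.

**Remark 3.2. (comparisons with the existing results).** The transitivity hypothesis of [5] gives $P(x_0)\subseteq P(x)$ for $x\in W(x_0)$. Under (H1)–(H2), it therefore belongs to the case $\kappa(W(x_0))=0$. Theorem 3.1 does not contain the theorem of [5], which needs no topology on $Y$, uses weaker boundedness, and reaches the trap in one move. When $\kappa>0$, however, Theorem 3.2 shows that a restriction such as $\lambda\geq\kappa r$ is unavoidable.

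## 4. LIPSCHITZ WEIGHTS AND A FINITENESS PRINCIPLE

In Definition 2.4, the weights may depend on the entire path. We now show that, in finite dimensions, they can be chosen once for all paths.

Let $L(\mathscr D)$ be the infimum of all $L\ge0$ for which there are a selection $w(x)\in P(x)$ and a bounded function $h:X\to\mathbb R$ with

$$\|w(u)-w(x)\|\le Lq(x,u)+h(x)-h(u)\qquad(x,u\in X). \tag{4.1}$$

If $q$ is symmetric, adding (4.1) to the same inequality with $x$ and $u$ exchanged eliminates $h$. In that case, $L(\mathscr D)$ is the best Lipschitz constant of a selection of $P$.

Put

$$\omega_m:=\frac{2\,\Gamma(\frac m2+1)}{\sqrt\pi\,\Gamma(\frac{m+1}2)}\sim\sqrt{2m/\pi}.$$

This is the Lipschitz constant of the Steiner point. We use two known results.

**Lemma 4.1.** ([16]). *A map that selects a point from each nonempty compact convex subset of Euclidean $\mathbb R^m$ has Lipschitz constant at least $\omega_m$ for the Hausdorff distance.*

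**Lemma 4.2.** ([12, Theorem 1.2]; see also [19] for the last assertion). *For each $m$, there is a constant $C_m$ with the following property. Let $P$ map a metric space to the nonempty compact convex subsets of an $m$-dimensional normed space, and let $L>0$. If $P$ has an $L$-Lipschitz selection on every subset of at most $2^m$ points, then it has a $C_mL$-Lipschitz selection. With $2^m-1$ in place of $2^m$, no such constant exists.*

**Theorem 4.1. (linear scalarization).**

(i) *We always have $\kappa\le L(\mathscr D)$. If $\dim E=m<\infty$, then $L(\mathscr D)\le m\kappa$.*

(ii) *If $q$ is symmetric and $E$ is Euclidean of dimension $m$, then $L(\mathscr D)\le\omega_m\kappa$. The constant $\omega_m$ is optimal.*

(iii) *For every infinite-dimensional $E$, there is a cone-valued structure on a complete metric space with $\kappa\le1$ and $L(\mathscr D)=\infty$.*

*Proof.* (i) Summing (4.1) along a path gives $b(L)\le\sup h-\inf h$. Hence $\kappa\le L(\mathscr D)$.

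Conversely, let $b(c)<\infty$, and take $\psi_x$ from Proposition 3.1. By (P1), $\psi_x$ is $\beta$-Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, (P1) gives $\langle\nabla\psi_x(e),v\rangle\ge\sigma_x(v)$ for all $v\in E$. Thus $\nabla\psi_x(e)\in P(x)$. By convexity and closedness,

$$w(x):=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\nabla\psi_x(e)\,de\in P(x).$$

Fix an auxiliary Euclidean structure on $E$, with outer normal $\mathbf n$ and surface measure $dS$ on $\partial\mathbb B$. Put

$$d\mu=\frac{\langle\mathbf n(e),e\rangle}{m\operatorname{vol}\mathbb B}\,dS,\qquad \nu(e)=\frac{\mathbf n(e)}{\langle\mathbf n(e),e\rangle}.$$

Then $\mu$ is a probability measure, and $\nu(e)$ has norm $1$ in $E^*$. The divergence theorem gives

$$w(x)=m\int\psi_x\,\nu\,d\mu,\qquad \int\nu\,d\mu=0.$$

Let $h(x)=m\int\psi_x\,d\mu$, which is bounded by (P3). By (P2), the function $g=\psi_x-\psi_u+cq(x,u)$ is nonnegative on $\mathbb B$. Therefore

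$$\|w(x)-w(u)\|=m\Big\|\int g\,\nu\,d\mu\Big\|\le m\int g\,d\mu=mc\,q(x,u)+h(x)-h(u).$$

This proves (i).

(ii) Now $\nu(e)=e$, the measure $\mu$ is uniform, and $|\psi_x-\psi_u|\le cq(x,u)$ on $\mathbb B$. For a unit vector $v$,

$$\langle w(x)-w(u),v\rangle\le mc\,q(x,u)\int|\langle e,v\rangle|\,d\mu(e)=\omega_mc\,q(x,u).$$

For optimality, let $X$ consist of the nonempty compact convex subsets of the unit ball of $E^*$, with the Hausdorff metric. Let $P(x)=x$, and define $\mathscr D$ by (2.1). Moving to a nearest point at each step shows that $\kappa\le1$.

Let $w$ be an $L$-Lipschitz selection. For an arbitrary nonempty compact convex set $K$, take the limit of $Nw(K/N)\in K$ along a free ultrafilter on the positive integers. This defines an $L$-Lipschitz selector on all such sets. Lemma 4.1 gives $L\ge\omega_m$.

(iii) Use the same construction with norm-compact convex sets. The space $X$ is complete, and $\kappa\le1$. By Dvoretzky's theorem [10], $E^*$ has subspaces of every dimension $m$ that are $2$-isomorphic to Euclidean space. Restricting a selection to subsets of such a subspace gives $L(\mathscr D)\ge\omega_m/2$ for every $m$. $\square$

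**Remark 4.1.** In view of (2.1), Theorem 4.1 is also a selection theorem for uniformly bounded compact convex sets in dimension $m$. On a metric space, suppose that along every path there is a selection whose total variation is at most the length of the path. Then there is a global $m$-Lipschitz selection. The corresponding step in [12] starts from Lipschitz selections along all trees.

Put $\kappa_N:=\sup\{\kappa(S):S\subseteq X,\ 1\le|S|\le N\}$.

**Theorem 4.2. (finiteness principle).** *Let $\dim E=m<\infty$ and $\rho\geq1$. Suppose that $q(u,x)\le\rho\,q(x,u)$ for all $x,u$. Then*

$$\kappa_{2^m}\le\kappa\le mC_m\,\rho\,\kappa_{2^m}.$$

*Consequently, for each $c>0$, at least one of the following holds:*

- *Theorem 3.1 applies on every lift of $X$ whenever $\lambda>mC_m\rho\,cr$;*
- *some finite lift of a set of at most $2^m$ points carries a map into $r\mathbb B\times\mathbb R_+$, for some $r>0$, that has no $cr$-trap.*

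*The number $2^m$ cannot be reduced, even for metrics. For every fixed $N$, the ratio $\kappa/\kappa_N$ can be at least $\rho/N$ for arbitrarily large $\rho$.*

*Proof.* The first inequality is clear. The metric $\hat q(x,u)=\max\{q(x,u),q(u,x)\}$ satisfies $q\le\hat q\le\rho q$. Let $c'>\kappa_{2^m}$. On each set of at most $2^m$ points, the critical ratio for $\hat q$ is less than $c'$. Theorem 4.1 gives an $mc'$-Lipschitz selection there. By Lemma 4.2, there is an $mC_mc'$-Lipschitz selection on $(X,\hat q)$. Hence $\kappa\le mC_m\rho c'$, which proves the second inequality.

If $\kappa_{2^m}\le c$, the first alternative follows. Otherwise, apply Theorem 3.2(ii) to a set $S$ with $|S|\le2^m$ and $\kappa(S)>c$.

For every $C$, the last assertion of Lemma 4.2 gives a map $P$ with $1$-Lipschitz selections on all sets of at most $2^m-1$ points, but with no $C$-Lipschitz selection. By Tychonoff's theorem, we may take its domain to be finite. The structure (2.1) then has $\kappa_{2^m-1}\le1$ and $\kappa\ge C/m$.

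Finally, let $n$ be even and $X=\mathbb Z/n\mathbb Z$. Let $q(i,j)\in\{0,\dots,n-1\}$ be the residue of $j-i$, so that $\rho=n-1$. Put $P(i)=\{(-1)^iw/2\}$ with $\|w\|=1$. Going repeatedly around $X$ shows that $\kappa\ge1$.

In a set of at most $N$ points, any $N$ consecutive nontrivial steps contain a nontrivial closed path, and such a path costs at least $n$. Each step has drift at most $1$. Hence $\Lambda\le(N/n)Q+N$ on that set, and $\kappa_N\le N/n$. $\square$

The last theorem involves neither lifts nor a prescribed cost coefficient.

**Theorem 4.3. (dichotomy).** *Assume (H5), with $X$ compact and $\dim E<\infty$.*

(i) *Suppose that $P$ has a Lipschitz selection on some nonempty open set. Then every $F$ with nonempty values and bounded range that satisfies (H4) has a $\lambda$-trap for all large $\lambda$.*

(ii) *Otherwise, the continuous maps that have no $\lambda$-trap for any $\lambda>0$ form a residual subset of $C(X,Y)$.*

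*Proof.* (i) Let the open set contain the closed ball $X'$ with center $x_0$ and radius $2\varepsilon$. Then $\kappa(X')<\infty$. Translate $F$ along $k$ so that (H3) holds. For large $\lambda$, Theorem 3.1 gives a trap $x_*$ of the restriction of $F$ to $X'$, with $q(x_0,x_*)\le\varepsilon$.

Since $F$ is bounded, (1.1) bounds $\lambda q(x,u)$ by a constant independent of $\lambda$. For large $\lambda$, every worthwhile move from $x_*$ therefore stays in $X'$. So $x_*$ is a trap in $X$.

(ii) The space $X$ has no isolated points. By Theorem 4.1, $\kappa(U)=\infty$ for every nonempty open set $U$. By Baire's theorem, it suffices to show that each $G_\lambda$ is open and dense.

Lower semicontinuity and compactness show that, for $f\in G_\lambda$, the inequality in (3.5) holds with a margin independent of $x$. Hence $G_\lambda$ is open.

We claim that, for every $\lambda>0$, some $g\in G_\lambda$ satisfies $\|g\|_\infty\le10\beta+5$. Cover $X$ by finitely many nonempty open sets of diameter at most $1/\lambda$. In each of them, Lemmas 2.3 and 3.1 give a $\lambda$-cycle with $y_i=(e_i,t_i)\in\mathbb B\times\mathbb R_+$. Renumber it so that $t_0=0$. The cycle inequalities imply $t_{i+1}\le t_i+2\beta$.

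If some $t_i$ exceeds $2\beta+1$, take the first such $i$ and delete all later terms. What remains is a $\lambda$-cycle, because

$$s_{x_i}(y_i-y_0)\ge t_i-2\beta>1\ge\lambda q(x_i,x_0).$$

We may therefore assume that all $t_i\le4\beta+1$. Lemma 3.2 proves the claim.

Lipschitz maps are dense in $C(X,Y)$. For such a map $f_0$, there is $L_0\ge0$ with $s_x(f_0(x)-f_0(u))\ge-L_0q(x,u)$. Given $\varepsilon>0$, choose $g\in G_{(\lambda+L_0)/\varepsilon}$ as in the claim. Superadditivity and homogeneity of $s_x$ give $f_0+\varepsilon g\in G_\lambda$. Thus $G_\lambda$ is dense. $\square$

## 5. APPLICATIONS TO CHANGING JOBS

**5.1. When careers end.** As in [5], let $X$ be a set of cities, and let $F(x)\subseteq\mathbb R_+^{m+1}$ list the pains of the jobs in city $x$. Take $k=(1,\dots,1)$, and let the proper domination sets contain $\mathbb R^{m+1}_+$. Let $E$ be the hyperplane of vectors with coordinate sum zero, normed by $\frac12(\max_he_h-\min_he_h)$.

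Weights are then probability vectors on the $m+1$ pains, and their distance is the $\ell_1$ distance. The drift of an itinerary is the least total revision of priorities that it requires. Suppose that the pains of any one job differ by at most $\Delta$. Then (H3) holds with $r=\Delta/2$.

Under (H4), Theorem 3.1 says that a worker can reach a trap whenever

$$\lambda>\kappa\Delta/2.$$

Suppose now that the domination sets are cones and that the costs are symmetric or bounded. For every $0<\lambda<\kappa\Delta/2$, Theorem 3.2 gives a finite job market in which each job is worth leaving for another. With symmetric costs and $\lambda<\kappa\Delta/(2mC_m)$, Theorem 4.2 shows that $2^m$ cities suffice for such a market. With arbitrarily asymmetric costs, no fixed number of cities provides a test of this kind.

**5.2. Two goals.** Let the admissible weights on the first pain at $x$ form the interval $[\underline a(x),\overline a(x)]$, and let $q$ be symmetric. Put

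$$\ell=\sup_{x\ne u}\frac{(\underline a(x)-\overline a(u))^+}{q(x,u)}.$$

Two-point paths and Lemma 2.3 give $\kappa\ge2\ell$. If $\ell<\infty$, the function $x\mapsto\sup_u[\underline a(u)-\ell q(u,x)]$ is an $\ell$-Lipschitz selection of the intervals. Hence $\kappa=2\ell$, and the critical cost coefficient is $\ell\Delta$.

**5.3. Costs of starting and stopping.** Let $X=[0,1]$, with the costs

$$q(x,u)=\rho_+(u-x)^++\rho_-(x-u)^+,\qquad\rho_+,\rho_->0,$$

used in [5]. Let $\mathscr D(x)=\{y:xy_1+(1-x)y_2\ge0\}$. No two of these sets are nested. A path of total variation $V$ satisfies

$$\Lambda=2V,\qquad Q=\tfrac12(\rho_++\rho_-)V+\tfrac12(\rho_+-\rho_-)(x_n-x_0).$$

Thus $\kappa=4/(\rho_++\rho_-)$. Under (H4), traps exist if $\lambda(\rho_++\rho_-)>2\Delta$. If $\lambda(\rho_++\rho_-)<2\Delta$, some finite job market has none. The threshold depends only on the cost of a round trip.
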